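# When recursive nearest neighbor forecasts replay the past

Claude

*Autonomous unpublished manuscript*

## Abstract

We run the multivariate $k$-nearest neighbor method with exponential weights recursively, adding each forecast to the data, and ask whether it keeps averaging over $k$ neighbors. The data are $n$ observations of a stationary finite-order Markov chain on $[0,1]$ whose transition density is bounded above and away from zero. Both $k$ and the scale of the weights are fixed. If the embedding dimension is $o(\log n)$, the weights are asymptotically uniform at each fixed horizon. If it is asymptotic to a small enough positive multiple of $\log n$ (any positive multiple for independent data), one neighbor takes over after a number of steps that is bounded in probability. Up to explicit errors, the forecast is then a single stretch of the sample played in an endless loop. Its long-horizon mean square error is twice the variance of the series, whatever $k$.

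**Keywords:** Recursive forecast - Nearest neighbors - Embedding dimension - Exponential weights - Poisson approximation.

**JEL:** C14 - C22 - C53.

## 1 Introduction

Short-term GDP forecasts rest on monthly indicators, which must be extended beyond their last release. Guégan and Rakotomarolahy (2010) extend them with nearest neighbors. They embed each series in dimension $d$, weight the $k$ closest past vectors by $\exp(-\text{distance}^2)$, append the resulting forecast to the series, and search again. They report that these forecasts keep fluctuating at horizons where VAR forecasts flatten.

This paper asks whether the recursion keeps averaging. The neighbor with the largest weight pulls the forecast toward its own future, and this forecast enters the next distances. A small advantage might therefore reinforce itself. On the other hand, about $n$ other vectors compete at each step. We show that the outcome depends on the size of $d$ relative to $\log n$.

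Earlier work falls into two groups. The first treats one-step forecasts. Cover (1968) shows that $k$ equally weighted neighbors have $1+1/k$ times the optimal quadratic risk in large independent samples. Yakowitz (1987) and Biau et al. (2010) obtain consistency for time series. Recursive strategies have been compared with their alternatives empirically, for instance by Ben Taieb et al. (2012).

The second group concerns copying and high dimension. Efros and Leung (1999) observed verbatim copies in nonparametric texture synthesis. Zhang and Gilpin (2025) report that time series foundation models often copy their context. They turn this behavior into an algorithm, context parroting, which they relate to limiting cases of classical neighbor methods. Lucibello and Mézard (2024) and Chaudhry et al. (2023) study when associative memories retrieve stored patterns or sequences. The closest asymptotic setting is that of Biroli and Mézard (2024), who take independent observations with $d$ proportional to $\log n$. They find a regime in which a few observations share the kernel weight at a single query point.

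We follow the weights along the recursion, for overlapping vectors taken from one dependent series. They can start arbitrarily close to uniform and still concentrate on a single neighbor. Parroting thus arises from an averaging rule, with no vanishing bandwidth and no pattern in the data. To our knowledge, this has not been proved before.

The proof borrows the change of measure of Bahadur and Ranga Rao (1960), as used in approximate pattern matching (Dembo and Kontoyiannis, 2002). It leads to competing Poisson particles like those of Ruzmaikina and Aizenman (2005). Their particles move independently, whereas here the $k$ leaders determine the moves of all the others. Handling this feedback is the main step.

Section 2 states the results and Section 3 discusses their meaning for economic indicators. Section 4 concludes, and Section 5 contains the proofs.

## 2 Theoretical results

We observe $X_1,\dots,X_n$. Put $Z_t=X_t$ for $t\le n$, and $\underline Z_t=(Z_{t-d+1},\dots,Z_t)$. For $t\ge n$, let $N_t$ contain the $k$ indices $s\in\{d,\dots,t-1\}$ with the smallest Euclidean distances $\|\underline Z_t-\underline Z_s\|$, with ties broken by any rule. The forecasts are

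$$Z_{t+1}=\sum_{s\in N_t}w_{t,s}Z_{s+1},\qquad w_{t,s}=\frac{\exp(-\beta\|\underline Z_t-\underline Z_s\|^2)}{\sum_{r\in N_t}\exp(-\beta\|\underline Z_t-\underline Z_r\|^2)}. \tag{2.1}$$

Guégan and Rakotomarolahy take $\beta=1$, and $\beta=0$ gives uniform weights. We write $w^*_h$ for the largest weight used to compute $Z_{n+h}$. We define the lag $L$ by requiring $\underline Z_{n+d-L}$ to be the nearest neighbor of $\underline Z_{n+d}$.

**Theorem 2.1.** *Suppose that:*

*(i) $(X_t)$ is a stationary Markov chain of order $p$ on $[0,1]$, with a transition density satisfying $1/\kappa\le f\le\kappa$;*

*(ii) $k\ge2$ and $\beta>0$ are fixed;*

*(iii) $(\log n)/d\to R\in(R_0,\infty)$, where the finite constant $R_0$, defined in Section 5, depends only on $f$ and equals $0$ for independent observations.*

*Then $L/n$ converges in law to the uniform distribution on $[0,1]$. Moreover, there is $c>0$ with the following property. For every $\alpha>0$ there is $K$ such that, for all large $n$, with probability at least $1-\alpha$,*

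$$|Z_{n+iL+h}-X_{n-L+h}|\le Ke^{-ch}+n^{-c}\quad\text{for all } i\ge0,\ 1\le h\le L, \tag{2.2}$$

$$w_h^*\ge1-Ke^{-ch}\quad\text{for } 1\le h\le d. \tag{2.3}$$

The next result shows that (2.3) fails in every dimension of smaller order.

**Theorem 2.2.** *Under (i) and (ii), if $d=o(\log n)$, then $w_h^*\to1/k$ in probability for each fixed $h$.*

We make three comments.

1- Relation (2.2) says that the forecast repeats the last $L$ observations. The constant $K$ does not depend on $n$, so copying begins while almost all coordinates of the current vector are still true observations.

2- Copying is not present at the start. By Lemma 5.4, the first weights are asymptotically proportional to $\Gamma_j^{-\beta/\lambda}$, $1\le j\le k$. Here the $\Gamma_j$ are the arrival times of a unit Poisson process, and $\lambda=\lambda(R)\to\infty$ as $R\to\infty$. These weights are nearly uniform when $\beta$ is small or $R$ is large.

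3- The restriction $R>R_0$ serves only to keep overlapping vectors out of the competition. No smoothness of $f$ is needed.

**Corollary 2.1.** *Let $\sigma^2=\operatorname{Var}X_1$. Under the assumptions of Theorem 2.1,*

$$\lim_{h\to\infty}\limsup_{n\to\infty}\left|E(Z_{n+h}-X_{n+h})^2-2\sigma^2\right|=0. \tag{2.4}$$

*If the observations are also independent, the one-step mean square error tends to $(1+E\sum_jW_j^2)\sigma^2$, where the $W_j$ are the limiting weights of comment 2. With independent observations and uniform weights instead, the mean square error tends to $(1+1/k)\sigma^2$ at every fixed horizon.*

## 3 Forecasting monthly indicators

In the euro area exercise of Guégan and Rakotomarolahy, an indicator has at most 215 monthly values. Thus $\log n$ is about 5 while $d$ goes up to 10, which motivates taking $d$ proportional to $\log n$.

Consider an indicator that follows a random walk, with increments satisfying (i) after rescaling. Table 1 gives the errors for its first differences.

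| Method | $h=1$ | $h\to\infty$ |
|---|---|---|
| Sample mean | $1$ | $1$ |
| $k$-NN, uniform weights | $1+1/k$ | $1+1/k$ |
| $k$-NN, exponential weights | $1+E\sum_jW_j^2$ | $2$ |

Table 1: Mean square error divided by $\sigma^2$ for independent data, when $n\to\infty$ first and $(\log n)/d\to R\in(0,\infty)$.

For small $\beta$, a one-step criterion barely separates the two weighting schemes, although one of them eventually loses the whole benefit of averaging. Also, a forecast that fluctuates like the data is no evidence of predictability, since this happens for white noise.

These statements are asymptotic. We do not claim that the published forecasts, at horizons of at most six months, had begun to copy. Recording $w_h^*$ and the dates of the neighbors would show whether they had.

## 4 Conclusion

For the chains considered here, $\log n$ is the order of the embedding dimension at which exponential weights change the nature of the recursion at bounded horizons. Below this order, the method averages $k$ neighbors. At this order, under (iii), it selects one of them and replays the sample from that date.

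Three questions remain open: unbounded observations, dependent data with $R\le R_0$, and the growth of the time needed for copying as $R\to\infty$.

## 5 Proofs of Theorems 2.1 and 2.2 and Corollary 2.1

We begin with five lemmas. Positive constants $c,C$ may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$. We write $x_{i:j}=(x_i,\dots,x_j)$. For a word $q\in[0,1]^m$ and a real $s$, put

$$\Phi_s(q)=E\exp(-s\|X_{1:m}-q\|^2).$$

Let $P_{s,q}$ be the law of $X_{1:m}$ reweighted by $\exp(-s\|X_{1:m}-q\|^2)/\Phi_s(q)$. Its density is a product of factors bounded above and below, each involving at most $p+1$ consecutive coordinates. This gives three standard facts, uniformly in $m$, $q$ and bounded $s$.

(a) The density of a coordinate, given any of the others, lies in $[c,C]$. Coordinates more than $p$ apart are independent given all the rest.

(b) Given any coordinates outside a block, the density of the block is within constant factors of that of $P_{s,q'}$, where $q'$ is the corresponding subword. Also $\Phi_s(qq')\asymp\Phi_s(q)\Phi_s(q')$ for concatenated words. Both hold because at most $p$ factors cross a cut.

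(c) Conditioning on coordinates at distance at least $r$ from a block, or truncating the word at that distance, multiplies the density of the block by $1+O(e^{-cr})$. This is Doeblin's contraction for the chain of successive $p$-blocks.

**Lemma 5.1.** *Let each term of a sequence $(T_i)$ have conditional density at most $\kappa$ given its predecessors. Let $u_1,\dots,u_d$ be distinct indices, and likewise $v_1,\dots,v_d$, with $u_i\ne v_i$. Then*

$$P\Big(\sum_i(T_{u_i}-T_{v_i})^2\le xd\Big)\le(4\pi e\kappa^2x)^{d/4}.$$

**Proof 5.1.** Keep $\lceil d/2\rceil$ pairs whose larger indices are distinct. Integrating in decreasing order of these indices bounds the Laplace transform of the sum at $s$ by $(\kappa\sqrt{\pi/s})^{\lceil d/2\rceil}$. Apply Markov's inequality with $s=1/(4x)$. ∎

We fix $c_1>0$ such that this bound equals $e^{-d}$ at $x=c_1$.

**Lemma 5.2.** *Under $P_{s,q}$, for large $m$, the variable $A=\|X_{1:m}-q\|^2$ has variance $\asymp m$. Its density $g$ satisfies $g\le C/\sqrt m$ and $g(EA)\ge c/\sqrt m$. A bounded translation, or conditioning on a bounded number of first and last coordinates, changes $g$ by $o(m^{-1/2})$ in supremum norm. All this is uniform in $q$ and bounded $s$.*

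**Proof 5.2.** Fact (c) gives $\operatorname{Var}A\le Cm$. Condition on all coordinates except those of the middle third whose index is a multiple of $p+1$. By (a), $A$ is then a constant plus a sum of $\asymp m$ independent bounded terms $(X_i-q_i)^2$.

The sum of two such terms has a bounded density, as integration over an annulus shows. Hence its variance is at least $c$, and its characteristic function satisfies $|\varphi(t)|\le e^{-c\min(t^2,1)}$ and $\int|\varphi|^2\le C$. Fourier inversion gives the local limit theorem: the conditional density of $A$ is uniformly within $o(m^{-1/2})$ of the normal density with the same mean $M$ and the same variance $v\asymp m$.

This proves $\operatorname{Var}A\ge cm$ and the upper bound on $g$. The lower bound follows from $\operatorname{Var}M\le Cm$ and Chebyshev's inequality. A shift of $O(m^{1/4})$ changes the normal density by $o(m^{-1/2})$. This covers translations, and lets us remove the first and last $\lfloor m^{1/4}\rfloor$ terms from $M$. By (c), what remains of $(M,v)$ is asymptotically independent of the end coordinates. ∎

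We now locate the smallest distances. By (b) and the subadditive ergodic theorem,

$$m^{-1}\log\Phi_s(X_{1:m})\to\Lambda(s)\quad\text{a.s.} \tag{5.1}$$

By Lemma 5.2, the second derivatives in $s$ of the left side are $\asymp1$ on compact sets. So $\Lambda$ is strictly convex and $C^1$, and the first derivatives converge locally uniformly. Assumption (i) gives $\Lambda(s)=-\frac12\log s+O(1)$ for $s\ge1$, and convexity then gives $\Lambda'(s)=O(1/s)$. Thus $s\Lambda'(s)-\Lambda(s)$ increases strictly from $0$ to $\infty$ on $[0,\infty)$. Define $\lambda$ and $\delta$ by

$$\lambda\Lambda'(\lambda)-\Lambda(\lambda)=R,\qquad\delta=-\Lambda'(\lambda).$$

As $R\to\infty$, we have $\lambda\to\infty$ and $\delta\downarrow0$. For dependent data, choose $R_0$ so that $\delta<c_1/4$ whenever $R>R_0$. For independent data, put $R_0=0$.

From now on $q=\underline X_n$. Let $\lambda_n>0$ solve $n\Phi_s(q)\exp(sE_{s,q}A)=\sqrt d$ in $s$. With $g$ the density of $A$ under $P_{\lambda_n,q}$, define $b$ by

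$$n\Phi_{\lambda_n}(q)\,e^{\lambda_nb}\,g(E_{\lambda_n,q}A)=1. \tag{5.2}$$

On a set of words $q$ of probability tending to one, $\lambda_n$ exists and, uniformly,

$$\lambda_n\to\lambda,\qquad b=E_{\lambda_n,q}A+O(1),\qquad b/d\to\delta,\qquad d^{-1}\log\Phi_\lambda(q)\to\Lambda(\lambda).$$

We work on this set. Undoing the reweighting and using Lemma 5.2 gives, for every word $q'$ of length $d$,

$$P(\|X_{1:d}-q'\|^2\le b+x)\le\frac Cn\,e^{\lambda_nx}\,\frac{\Phi_{\lambda_n}(q')}{\Phi_{\lambda_n}(q)}, \tag{5.3}$$

where $q$ and $q'$ are held fixed.

Put $A_j=\|\underline X_j-q\|^2$, $J=\{3d,\dots,n-6d\}$ and $J_K=\{a\in J:A_a\le b+K\}$. The coordinates that successively leave and enter vector $j$ are $U_{j,i}=X_{j-d+i}$ and $V_{j,i}=X_{j+i}$.

Let an event $B$ depend only on $q$, on $U_{a,1:\lfloor d/2\rfloor}$, and on the stretches $X_{a-3d+1:a-d}$, $X_{a+1:a+3d}$ and $X_{n-3d+1:n-d}$. Using (b), and the density bound for the second half of $\underline X_a$, we get in the same way

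$$P(a\in J_K,\,B\mid q)\le C_Kn^{-1}\tilde P(B\mid q). \tag{5.4}$$

Under $\tilde P(\cdot\mid q)$, the vector $\underline X_a$ has law $P_{\lambda_n,q}$, the three stretches are stationary, and all four are independent. In particular $E|J_K|\le C_K$.

Finally, (a) and the computation of Proof 5.1 give $c_0>0$ such that, for $s$ near $\lambda$ and any word $y$ of length at least $m$,

$$P_{s,y}(\|X_{1:m}-y_{1:m}\|^2\le3c_0m)\le e^{-m}. \tag{5.5}$$

The next lemma shows that an exact copy would leave its competitors behind. For $a\in J$, define the looped series by $Z^a_t=X_t$ for $t\le n$ and $Z^a_t=Z^a_{t-(n-a)}$ for $t>n$. Put $D^a_h(j)=\|\underline Z^a_{n+h}-\underline Z^a_{j+h}\|^2$ for $d-h\le j<n$. Call $j\neq a$ *adjacent* if it lies within $2d$ of $a$ or of $n$.

**Lemma 5.3.** *There are $\delta'>\delta$ and $c_2>0$ such that the following hold for every $K$.*

1. *The expected number of $a\in J_K$ with $D_h^a(j)<\delta'd$ for some adjacent $j$ and some $0\le h\le d$ is $O(e^{-cd})$.*
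2. *For every $\alpha>0$ there is $K'$ such that, with probability at least $1-\alpha-o(1)$, we have $D^a_h(j)-D^a_h(a)\ge c_2h-K'$ for all $a\in J_K$, $j\ne a$ and $0\le h\le d$.*
3. *With probability tending to one, for all $a\in J$, $t\ge n+d$ and $d\le s<t$, we have $\|\underline Z^a_t-\underline Z^a_s\|^2\ge c_2d$ unless $s\ge a$ and $s\equiv t \pmod{n-a}$.*

**Proof 5.3.** 1. Suppose first that $\delta<c_1/4$, and take $\delta'=c_1/4$. Apply (5.4) and average over $q$. A concatenation of independent stationary stretches satisfies Lemma 5.1. So for $j$ near $n$, we have $D_h^a(j)\ge c_1d$ outside an event of $\tilde P$-probability $e^{-d}$.

For $j$ near $a$, replace the block $\underline X_a$ by $q$ in the series around $a$. The vector $\underline Z^a_{n+h}$ now appears at position $a+h$, and the same bound holds for its squared distance to the vector at position $j+h$. The replacement moves the latter by at most $\sqrt{b+K}\le\sqrt{c_1d}/2$. Thus $D_h^a(j)\ge c_1d/4$. Sum over $a$ and the $O(d^2)$ pairs $(j,h)$.

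For independent data and any $R>0$, use instead $1_{\{A_a\le b+K\}}\le e^{\lambda(b+K-A_a)}$. This gives $\underline X_a$ the law $P_{\lambda,q}$, at the cost of a factor $e^{\lambda(b+K)}\Phi_\lambda(q)=e^{o(d)}/n$. After averaging over $q$, the pairs $(q_i,U_{a,i})$ are i.i.d., with $E(q_i-U_{a,i})^2=\delta$. Their covariance $\chi$ is positive, because $E[U_{a,i}\mid q_i]$ is strictly increasing in $q_i$.

For adjacent $j$, each term of $D^a_h(j)$ compares two independent variables. Its mean is $\delta+2\chi$ or $2\sigma^2=-\Lambda'(0)$, and both exceed $\delta$. Take $\delta'>\delta$ below both, and apply the bounded differences inequality.

2. Put $\eta=\lambda c_0/12$. By (5.1), (5.4) and (5.5), for large $K_1$ the following hold with probability at least $1-\alpha/2$, for all $a\in J_K$ and $h\le d$:

$$\|U_{a,1:h}-q_{1:h}\|^2\ge c_0h-K_1,\qquad\frac{\Phi_\lambda(V_{a,1:h})}{\Phi_\lambda(q_{1:h})}\le e^{2\eta h+K_1}.$$

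For the first bound, we use (5.5) with $m=\min(h,\lfloor d/2\rfloor)$. It gives $D^a_h(a)\le b+K+K_1-c_0h$.

Condition on $q$ and $X_{a-d+1:a+d}$, with $a\in J_K$ satisfying these bounds. If $j\ne a$ is not adjacent, $\underline X_{j+h}$ avoids both blocks. By (b), (5.3) and $|\partial_s\log\Phi_s|\le h$ for words of length $h$,

$$P\big(D_h^a(j)\le b-c_0h/2-K_2\mid q,X_{a-d+1:a+d}\big)\le Cn^{-1}e^{3\eta h+K_1-\lambda_n(c_0h/2+K_2)}.$$

Sum over $j$ and $h$, and use $E|J_K|\le C_K$. The total is below $\alpha/2$ for large $K_2$. Part 1 covers adjacent $j$, since $\delta'd\ge b$. Any $c_2\le c_0/2$ works.

3. Trace each coordinate of $Z^a$ back to the observation it copies. Within a vector, these observations are distinct. Outside the excluded case, facing coordinates also come from different observations: either their indices differ modulo $n-a$, or one index is below $a$ and the other above. At most $3n^3$ configurations occur. Since $\log n\sim Rd$, Lemma 5.1 gives the result for small $c_2$. ∎

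We now describe the limit of the first steps. Let $y=(y_1,y_2,\dots)$ be a stationary copy of the chain. Let $\nu_y=\lim_mP_{\lambda,y_{1:m}}$, which exists by (c). Let $\pi$ be the law of a chain with transition density $f$ and some initial distribution. Given $(y,\pi)$, take a Poisson process of *particles* $(\xi_j,\tau_j,U_j,V_j)$ with intensity

$$e^{\lambda x}dx\otimes1_{[0,1]}(\tau)d\tau\otimes\nu_y\otimes\pi.$$

Define the scores

$$D_h(j)=\xi_j+\sum_{i\le h}\big[(V_{j,i}-\zeta_i)^2-(U_{j,i}-y_i)^2\big]. \tag{5.6}$$

At step $h\ge0$, select the $k$ lowest scores. The forecast $\zeta_{h+1}$ is the mean of their $V_{j,h+1}$, with weights proportional to $e^{-\beta D_h(j)}$. The particle with the lowest score is the *leader*, and its *lead* is the gap to the next score.

Scores move by at most one per step. Ties have probability zero, since $U_{j,h}$ has a conditional density and does not affect $\zeta_{1:h}$.

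**Lemma 5.4.** *Let $\beta\ge0$ and fix $H$. The first $H$ steps of (2.1) converge in law to those of this system, for a suitable random $\pi$. The convergence holds jointly for the forecasts, the weights, and $(A_j-b,\,j/n,\,V_{j,1:H})$ for the selected vectors $\underline Z_{j+h}$.*

**Proof 5.4.** Given $q$, consider the points $(A_j-b,j/n,U_{j,1:H},V_{j,1:H})$, $j\in J$. By (c), Lemma 5.2 and (5.2), their intensity on bounded sets is asymptotic to $e^{\lambda x}dx\,d\tau$ times a law for the marks. This is the law of the first $H$ coordinates of a block drawn from $P_{\lambda_n,q}$ and of its continuation by $f$.

By (c), these two marks are asymptotically independent. Up to $O(e^{-cr})+o(1)$, their laws depend only on the first and last $r$ letters of $q$, respectively. These letters converge in total variation to two independent stationary stretches. This defines $\nu_y$ and $\pi$.

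We use Theorem 2 of Arratia, Goldstein and Gordon (1989). Indicators $I_u$ with means $p_u$ and neighborhoods $B_u\ni u$ are within $C(b_1+b_2+b_3)$ in total variation of independent Poisson variables with the same means, where

$$b_1=\sum_u\sum_{v\in B_u}p_up_v,\quad b_2=\sum_u\sum_{v\in B_u\setminus\{u\}}EI_uI_v,\quad b_3=\sum_uE\big|E[I_u-p_u\mid I_v,\,v\notin B_u]\big|.$$

Apply it, given $q$, to the events that point $j$ falls in each of finitely many disjoint bounded cells, with neighborhoods $|j-j'|\le2d$. Then $b_1=O(d/n)$ by (5.4), $b_2\to0$ in probability by Lemma 5.3(1), and $b_3=O(e^{-cd})$ by (c). Bound (5.3) controls the lower tail. So the points converge to the Poisson process.

The $O(d)$ indices outside $J$ play no role. For $j<n-2d$, apply (5.3) with the forecasts replaced by zeros, which changes squared distances by at most $H$. For $j\ge n-2d$, the estimates of Proof 5.3(1) give $A_j\ge\delta'd$ with probability tending to one.

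For $j\in J$, the quantity $\|\underline Z_{n+h}-\underline Z_{j+h}\|^2-b$ obeys (5.6), with $q$ in place of $y$. Only points within $2H$ of the $k$-th lowest initial score can be selected. The recursion is continuous away from ties, and the result follows. ∎

**Lemma 5.5.** *If $\beta>0$, there is almost surely a particle $a$ that is eventually the leader, whose lead tends to infinity, and for which $\sum_h|\zeta_h-V_{a,h}|<\infty$.*

**Proof 5.5.** Call this event $\mathcal E$. Put $\varepsilon=\min(1,\lambda/40,\lambda c_0/5)$ and $\theta=\lambda+\varepsilon$. Define

$$\rho_h=\sup_{m\ge0}\big(|\log\Phi_\lambda(y_{h+1:h+m})-m\Lambda(\lambda)|-\varepsilon m\big).$$

This sequence is finite by (5.1). It is stationary, and ergodic under every power of the shift. By (b), $\rho_{h+m}\le2\rho_h+2\varepsilon m+C$.

We work conditionally on $(y,\pi)$. Let $\mathcal F_h$ be generated by the $\xi_j$ and the marks up to time $h$. Given $\mathcal F_h$, the future marks of different particles are independent. For a fixed $z\in[0,1]^m$, put $y'=y_{h+1:h+m}$ and

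$$\Delta_j(z)=\|V_{j,h+1:h+m}-z\|^2-\|U_{j,h+1:h+m}-y'\|^2.$$

By (b), for $s\in\{\lambda,\theta\}$ and uniformly in $m$,

$$E[e^{-s\Delta_j(z)}\mid\mathcal F_h]\asymp\frac{\Phi_s(z)\Phi_{\lambda-s}(y')}{\Phi_\lambda(y')}\le e^{(s-\lambda)m}\frac{\Phi_\lambda(z)}{\Phi_\lambda(y')}. \tag{5.7}$$

If $a$ is the leader at step $h$, we measure its competition by

$$T_h=\sum_{j\ne a}e^{-\theta(D_h(j)-D_h(a))},$$

which is finite because $\theta>\lambda$. We show that $T_h$ and $\rho_h$ are both moderate infinitely often, and that each such time gives a fixed chance of $\mathcal E$.

*1. Unused particles.* Put $G_h=\lambda^{-1}\log(\Phi_\lambda(y_{1:h})/\Phi_\lambda(\zeta_{1:h}))$, so that $|G_{h+1}-G_h|\le1$. A particle is *unused* at step $h$ if it was not selected earlier. Deleting it leaves $\zeta_{1:h}$ unchanged.

For a Poisson process $\Pi$ with intensity $\mu$, Mecke's formula states that $E\sum_{x\in\Pi}F(x,\Pi\setminus\{x\})=\int EF(x,\Pi)\mu(dx)$. With (5.7) at $s=\lambda$, it gives, for $\psi\ge0$,

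$$E\sum_{j\text{ unused}}\psi(D_h(j)-G_h)\le C\int\psi(x)e^{\lambda x}dx.$$

Take $\psi(x)=1_{\{x\le-\sqrt h\}}$, and then $\psi(x)=e^{-\theta x}1_{\{x>-\sqrt h\}}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely for large $h$,

$$\min_{j\text{ unused}}D_h(j)>G_h-\sqrt h,\qquad\sum_{j\text{ unused}}e^{-\theta(D_h(j)-G_h)}\le h^2e^{\varepsilon\sqrt h}. \tag{5.8}$$

*2. Almost surely, $\liminf_h\max(T_h,\rho_h)<\infty$.* Put $S_h=\sum_je^{-\theta(D_h(j)-G_h)}$. Let $p_j\le1/(1+T_h)$ be the share of particle $j$ in this sum. By (b), with $z=\zeta_{h+1:h+m}$,

$$S_{h+m}/S_h\asymp Q(z):=\Big(\frac{\Phi_\lambda(y')}{\Phi_\lambda(z)}\Big)^{\theta/\lambda}\sum_jp_je^{-\theta\Delta_j(z)}.$$

For fixed $z$, (5.7) gives

$$E[Q(z)\mid\mathcal F_h]\asymp\big[\Phi_\theta(z)\Phi_\lambda(z)^{-\theta/\lambda}\big]\big[\Phi_{-\varepsilon}(y')\Phi_\lambda(y')^{\varepsilon/\lambda}\big].$$

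The function $s\mapsto\log\Phi_s$ vanishes at zero and has second derivative at least $cm$, for large $m$. So the second bracket is at least $1$, and the first is at least $e^{cm}$. Fix $m$ so large that $S_{h+m}\ge eS_h$ whenever $Q(z)\ge\frac12E[Q(z)\mid\mathcal F_h]$ for all $z$.

For this $m$, the conditional variance of $Q(z)$ is at most $C/(1+T_h)$, and $Q$ has a deterministic Lipschitz constant. Chebyshev's inequality on a finite net gives

$$P(S_{h+m}\ge eS_h\mid\mathcal F_h)\ge1-C/(1+T_h). \tag{5.9}$$

Suppose that $\max(T_h,\rho_h)\to\infty$. The density of $\{i:\rho_{im}>K\}$ tends to zero as $K\to\infty$. Hence $\{i:T_{im}\le K\}$ has density zero for every $K$. The increments of $\log S_h$ are bounded, so (5.9) and the strong law for martingale differences give $\liminf_i i^{-1}\log S_{im}\ge1$.

Take a large $h=im$ with $T_h\ge2k$. The selected particles carry at most half of $S_h$. The unused ones carry a negligible part by (5.8), and at most $kh$ particles have been used. So some unselected particle carries at least $S_h/(3kh)$. The $k$-th lowest score is therefore at most $G_h-ch$.

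Such times have gaps $o(h)$, and scores relative to $G_h$ move by at most two per step. The last bound thus holds for all large $h$, with a smaller $c$. By (5.8), no unused particle is selected from some time on. Only finitely many particles are ever used, and (5.8) then shows that $T_h$ is bounded. This is a contradiction.

*3. There is $c_*>0$ such that $P(\mathcal E\mid\mathcal F_h)\ge1/2$ whenever $T_he^{\rho_h}\le c_*$.* Let $a$ be the leader. By (5.1), (5.5) and (b), with conditional probability at least $3/4$, for all $m$,

$$\|U_{a,h+1:h+m}-y'\|^2\ge c_0m-C,\qquad\log\Phi_\lambda(V_{a,h+1:h+m})\le m(\Lambda(\lambda)+\varepsilon)+C.$$

Fix such marks for $a$. Let $T^*_m$ be the sum $\sum_{j\ne a}e^{-\theta(D_{h+m}(j)-D_{h+m}(a))}$, computed as if $\zeta_i=V_{a,i}$ for all $i>h$. By (5.7), its conditional mean is at most

$$CT_he^{\rho_h}e^{(3\varepsilon-\theta c_0)m}\le Cc_*e^{-2\varepsilon m}.$$

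With conditional probability at least $3/4$, we therefore have $T_m^*\le C'c_*e^{-\varepsilon m}$ for all $m\ge0$. Under exact copying, the lead of $a$ would be at least $\ell_m=(\varepsilon m-\log(C'c_*))/\theta$.

As long as the errors $|\zeta_i-V_{a,i}|$, $i>h$, total at most one, each true score is within $2$ of its value under exact copying. The true lead is then at least $\ell_m-4$, and the next error is at most $ke^{-\beta(\ell_m-4)}$. For small $c_*$, these bounds sum to less than one. By induction, $\mathcal E$ occurs.

*4. For every $K$, $P(\mathcal E\mid\mathcal F_h)$ is bounded away from zero on $\{T_h\le K,\ \rho_h\le K\}$, uniformly in $h$.* Let $a$ be the leader, and let $m$ be large. Call a particle *close* if its score is at most $D_h(a)+3m$. There are at most $1+Ke^{3\theta m}$ of them. For $h<i\le h+m$, require that

- $|V_{j,i}-y_i|\le1/m$ for all close $j$;
- $|U_{j,i}-y_i|\le1/m$ for all close $j\ne a$;
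- $|U_{a,i}-y_i|\ge1/3$.

By (a), this has conditional probability at least $c(K,m)>0$.

The other particles stay at least $m$ above $a$ during these steps. Hence $|\zeta_i-y_i|\le1/m+ke^{-\beta m}\le2/m$, and every score increment is within $4$ of $\Delta_j(y')$. We have $\Delta_a(y')\le1-m/9$, and $\Delta_j(y')\ge-1$ for the other close particles. The remaining marks are independent of our requirements, and $E[e^{-\theta\Delta_j(y')}\mid\mathcal F_h]\le Ce^{\varepsilon m}$ by (5.7).

So, with a further conditional probability at least $1/2$, particle $a$ is the leader at step $h+m$ and

$$T_{h+m}e^{\rho_{h+m}}\le CKe^{2K}e^{(3\varepsilon-\theta/9)m}.$$

This is at most $c_*$ for large $m=m(K)$, and step 3 applies.

By steps 2 and 4, $\limsup_hP(\mathcal E\mid\mathcal F_h)>0$ almost surely. Lévy's zero-one law gives $P(\mathcal E)=1$. ∎

We can now return to the finite sample.

**Proof 5.6 (Proof of Theorem 2.1).** Fix $\alpha$. Choose $K$ so that, with probability above $1-\alpha/4$, the particle of Lemma 5.5 has $\xi_a<K$ and total error below $K$. Take $K'$ from Lemma 5.3(2), at level $\alpha/4$, and put $K''=K'+8(K+2)$. Choose $H$ so large that this particle leads at step $H$ with probability above $1-\alpha/4$, and that $\sum_{h\ge H}ke^{-\beta(c_2h-K'')}\le1$.

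Let $a+H$ index the nearest neighbor of $\underline Z_{n+H}$. By Lemma 5.4, for large $n$, the following hold together with probability at least $1-\alpha$:

- $a\in J_K$;
- the errors $e_t=|Z_t-Z^a_t|$ satisfy $\sum_{h\le H}e_{n+h}\le K$;
- the conclusions of Lemma 5.3(2) and (3) are true.

On this event, we show by induction on time that any $d$ consecutive errors total at most $K+2$. While this holds, each squared distance is within $4(K+2)$ of its value for $Z^a$.

For $0\le h\le d$, Lemma 5.3(2) shows that the neighbors other than $a+h$ carry total weight at most $ke^{-\beta(c_2h-K'')}$. This also bounds $e_{n+h+1}$. By the choice of $H$, $\sum_{h\le d}e_{n+h}\le K+1$. We obtain (2.3), and the case $h=d$ gives $L=n-a$.

Now let $t\ge n+d$, and write $t+1=n+iL+h$ with $1\le h\le L$. In the looped series, the vector at $t-L$ is at distance zero. By Lemma 5.3(3), all the weight except at most

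$$\eta_n=ke^{-\beta(c_2d-8(K+2))}$$

falls on indices $s\ge a$ with $s\equiv t\pmod L$. For these, $Z^a_{s+1}=Z^a_{t+1}$. Hence

$$e_{n+iL+h}\le\max_{-1\le i'<i}e_{n+i'L+h}+\eta_n.$$

If $i\ge k$, the $k$ vectors at $t-L,\dots,t-kL$ are all at distance zero in the looped series. Every neighbor is then of the above form, and the term $\eta_n$ disappears. Since $e_{n-L+h}=0$, we get for all $i$

$$e_{n+iL+h}\le e_{n+h}1_{\{h\le d\}}+k\eta_n.$$

Any $d$ consecutive errors thus total at most $K+1+dk\eta_n\le K+2$, which closes the induction. As $d\sim(\log n)/R$, this proves (2.2) after renaming the constants.

The marks $\tau_j$ are uniform and do not affect the dynamics, so $a/n$ is asymptotically uniform. Since $\alpha$ is arbitrary, so is $L/n$. ∎

**Proof 5.7 (Proof of Theorem 2.2).** Suppose that $h\ge0$ forecasts have been appended. We must show that the gap between the smallest and the $k$-th smallest squared distances tends to zero in probability.

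Divide $[0,1]^d$ into cubes of side $\gamma$, with $1/\gamma$ an integer. There are $n^{o(1)}$ cubes. Each of $\lfloor(n-1)/d\rfloor$ disjoint vectors falls in a given cube with conditional probability at least $(\gamma/\kappa)^d=n^{-o(1)}$. With probability tending to one, every cube contains $k$ of them, and the $k$-th smallest squared distance is at most $\gamma^2d$. This settles bounded $d$. Passing to subsequences, we may assume $d\to\infty$.

Each squared distance is $4$-Lipschitz in each term of the series. By a finite net argument, we may replace the $h$ forecasts by fixed numbers. Let $B$ be the event that the gap exceeds $\eta\in(0,1)$, and let $\ell\ge1$ be the lag of the nearest neighbor. For $n+h-d<t\le n$, put

$$B_t=B\cap\{|X_t-X_{t-\ell}|\le2\gamma\}.$$

If $B$ occurs and the smallest squared distance is at most $\gamma^2d$, then at least $3d/4-h\ge d/2$ of the $B_t$ occur.

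Condition on all observations except $X_t$. If the value $X_t=x$ gives $B$, then for $|x'-x|\le\eta/8$ the best lag at $x'$ is among the $k-1$ best lags at $x$. So the values giving $B_t$ meet each interval of length $\eta/8$ in a set of measure at most $4\gamma(k-1)$. By (a), $P(B_t)\le C\gamma/\eta$.

Summing over $t$ gives $P(B)\le2C\gamma/\eta+o(1)$. Let $\gamma\to0$. ∎

**Proof 5.8 (Proof of Corollary 2.1).** Put $\bar x=EX_1$. By (c), uniformly in $n$,

$$E(Z_{n+h}-X_{n+h})^2=E(Z_{n+h}-\bar x)^2+\sigma^2+O(e^{-ch}).$$

By Lemma 5.4, the first term on the right tends to $E(\zeta_h-\bar x)^2$. Let $a_H$ be the leader at step $H$. Given $\mathcal F_H$, the law of $V_{a_H,h}$ tends to that of $X_1$ as $h\to\infty$. By Lemma 5.5, $\zeta_h-V_{a_H,h}\to0$ outside an event whose probability vanishes as $H\to\infty$. Thus $E(\zeta_h-\bar x)^2\to\sigma^2$, which proves (2.4).

For independent data, the term $O(e^{-ch})$ is absent, and the $V_{j,h}$ are i.i.d. with the law of $X_1$ given $\mathcal F_{h-1}$. So $E(\zeta_h-\bar x)^2$ is $\sigma^2$ times the expected sum of the squared weights. This sum is $1/k$ when $\beta=0$. At $h=1$, the ordered scores satisfy $e^{\lambda\xi_j}=\lambda\Gamma_j$, which gives the weights $W_j$. ∎
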